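\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tw}{\tilde w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{SAAGs Revisited: Sharp Limits on Bias for\\ Variance Reduction with Averaged Snap Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many variance reduction methods compute their full gradient at the average of the preceding epoch, and some deliberately bias their gradient estimator. SAAG-IV, due to Chauhan, Sharma and Dahiya, does both. We determine the cost of this combination. Suppose an epoch has $m$ steps and the bias is $\theta\in(0,1]$ times the gradient at the averaged snap point. Then the largest stable step size on $L$-smooth, strongly convex problems is of order $1/(L(1+\theta^2m))$. Once $\theta^2\eta Lm$ exceeds an absolute constant, the error at step size $\eta$ can grow by a factor of this order in every epoch, even without sampling noise. For SAAG-IV the example is six-dimensional, and it disproves the published linear convergence bound whatever its additive constant. At its best constant step size, SAAG-IV needs $\Theta(n\kappa\log(1/\varepsilon))$ gradients on interpolating problems with $n$ components and condition number $\kappa$, the same order as gradient descent. We also analyze SAAG-III, whose convergence was left open. With mini-batches of size $b$, it needs only $O((n+b\kappa)\log(1/\varepsilon))$ gradients on the same problems.
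\end{abstract}

\section{Introduction}

Variance reduction is useful in large-scale learning because it allows many cheap steps, each of length comparable to a gradient descent step, during one pass over the data. If the step size has to shrink in proportion to the number of steps in a pass, this advantage is lost. We show that this happens when two familiar devices are combined: an averaged snap point, and extra weight on the full gradient. Both are used in the Stochastic Average Adjusted Gradient method SAAG-IV \cite{saags}.

\subsection{Optimization Problem}\label{sec:problem}

We study
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\; f(w)=\frac1n\sum_{i=1}^n f_i(w).
\end{equation}
Every $f_i$ is convex and $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz. The function $f$ has a minimizer $w^*$ and is $\mu$-strongly convex, where $\mu=0$ is allowed. A smooth regularizer is included in the components, as in the proofs of \cite{saags}. Non-smooth regularizers are discussed in Section~\ref{sec:effects}.

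\subsection{Solution Techniques for Optimization Problem}

Let $\kappa=L/\mu$. Gradient descent (GD) reaches relative accuracy $\varepsilon$ with $O(n\kappa\log(1/\varepsilon))$ component gradients. SAG \cite{sag} and SVRG \cite{svrg} replace the product $n\kappa$ by the sum $n+\kappa$. SAG keeps a table of old gradients, while SVRG computes a full gradient at a snap point once per epoch. Prox-SVRG \cite{proxsvrg} and VR-SGD \cite{vrsgd} take the mean of the preceding epoch as the snap point.

SAAG-I and II \cite{saag} are a table method and a snap point method with biased weights. Chauhan, Sharma and Dahiya \cite{saags} added averaging to them, obtaining SAAG-III and IV. For the snap points $\tw^s$ of SAAG-IV, their Theorem~1 asserts that
\begin{equation}\label{eq:claim}
\E[f(\tw^s)-f(w^*)]\le C^s\,[f(\tw^0)-f(w^*)]+V
\end{equation}
on smooth convex problems, with $C<1$ and a constant $V$. The proof has a parameter $\beta$, which corresponds to the step size $\eta=1/(\beta L)$. The stated factor is at most $12/(\beta-5)$, so it is below one for $\beta>17$, whatever the epoch length. They give no rate for SAAG-III and leave its analysis open.

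\subsection{Research Contributions}

Write $m$ for the number of steps in an epoch.
\begin{enumerate}
\item[(a)] For every bias $\theta\in(0,1]$ and every step size larger than a constant multiple of $1/(\theta^2mL)$, we construct a strongly convex problem on which the method diverges exponentially (Theorem~\ref{thm:div}). Thus \eqref{eq:claim} fails for every finite $V$.
\item[(b)] No constant step size makes the worst-case complexity of SAAG-IV better in order than that of GD (Theorem~\ref{thm:gd}).
\item[(c)] The step size threshold, the speed of divergence and the complexity bound are all sharp up to absolute constants (Theorem~\ref{thm:upper}).
\item[(d)] SAAG-III admits step sizes of order $1/L$ (Theorem~\ref{thm:three}). This settles the open question of \cite{saags} for smooth problems and constant step sizes. It also separates the two methods by a factor of order $\min\{m,\kappa\}$.
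\end{enumerate}

\section{Notations and Related Work}

\subsection{Notations}

The data are divided into $m\ge2$ mini-batches of size $b=n/m$. We write $\phi_j$ for the mean of the components in mini-batch $j$, so $f=\frac1m\sum_j\phi_j$. The step size is a constant $\eta>0$. We put
\[
\gamma=\frac1m,\qquad T=m\eta,\qquad \Delta(w)=f(w)-f(w^*),\qquad R=\frac1m\sum_{j=1}^m\|\nabla\phi_j(w^*)\|^2 .
\]
A problem is \emph{interpolating} if $R=0$. Epoch $s\ge1$ has iterates $w^s_0,\dots,w^s_m$ and mean $\tw^s=\frac1m\sum_{k=1}^m w^s_k$. The initial point is $\tw^0=w^1_0$. From here on, $c$ and $C$ denote positive absolute constants, which may change between occurrences unless they carry a subscript.

\subsection{Related Work}

Driggs, Liang and Sch\"onlieb \cite{driggs} analyze biased SAGA and SVRG with stored gradients taken at past iterates. For strongly convex problems they obtain the upper bound $O(n\kappa\log(1/\varepsilon))$. Morin and Giselsson \cite{morin} study a table method with adjustable bias. For cocoercive operators, their step size bound is of order $1/(nL)$ when the bias is of constant size, and experiments with rotations suggest that it is tight. For gradients, their experiments suggest that no such restriction is needed. Our example shows that the corresponding restriction is necessary for gradients once the snap point is an average. We know of no earlier lower bound for this combination, and of no earlier rate for SAAG-III.

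Classical oracle bounds \cite{nesterov} exclude a uniform linear rate to the optimum on convex problems, but they do not concern stability. Luner and Grimmer \cite{luner} show that averaging worsens the worst-case guarantees of GD. There the average is only an output, whereas here its gradient drives the next epoch. Dubois-Taine et al.\ \cite{dubois} give an example in which an Armijo search prevents SVRG from converging.

Our construction uses the interpolation inequality of Taylor, Hendrickx and Glineur \cite{thg}; see \cite{azagra} for infinite sets. Goujaud, Dieuleveut and Taylor \cite{goujaud} used this inequality to construct cycles of first-order methods. Our upper bounds compare each iterate with a moving average of earlier ones. That device is related to the weighted constraints of Lessard, Recht and Packard \cite{lessard} and to the comparisons with past iterates of Shamir and Zhang \cite{shamir}. A potential that couples the iterate with the mean stored gradient already appears in the analysis of SAG \cite{sag}.

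\section{SAAG-III and IV Algorithms}

Both methods perform $w^s_{k+1}=w^s_k-\eta v^s_k$ for $k=0,\dots,m-1$. At every step, a mini-batch index $j$ is drawn uniformly and independently.

We place SAAG-IV in a family with parameters $a,\theta\in[0,1]$:
\begin{equation}\label{eq:family}
v^s_k=\nabla\phi_j(w^s_k)-a\nabla\phi_j(\tw^{s-1})+(a+\theta)\nabla f(\tw^{s-1}),\qquad w^{s+1}_0=w^s_m .
\end{equation}
The conditional mean of $v^s_k$ is $\nabla f(w^s_k)+\theta\nabla f(\tw^{s-1})$, so we call $\theta$ the bias. SAAG-IV is the case $a=1/m$, $\theta=1-1/m$. VR-SGD is the case $a=1$, $\theta=0$. For $a=1$ and $\theta>0$, the direction is a multiple of the biased SVRG estimator of \cite{driggs}.

SAAG-III keeps a table $y_1,\dots,y_m$, which we initialize to zero. It uses
\begin{equation}\label{eq:three}
v^s_k=\nabla\phi_j(w^s_k)+\frac1m\sum_{i\ne j}y_i,\qquad y_j\leftarrow\nabla\phi_j(w^s_k),\qquad w^{s+1}_0=\tw^s .
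\end{equation}
The table is retained between epochs. (We read the normalizing constant $l$ in \cite{saags} as the number of data points.)

\section{Analysis}

We state the two lower bounds first and the two upper bounds after them. The lower bounds use identical components, so they hold under any rule for sampling mini-batches.

\begin{theorem}\label{thm:div}
There are absolute constants $c_1,C_1>0$, with $c_1C_1\ge100$, such that the following holds. Let $0<\theta\le1$ and $\theta^2\eta Lm\ge C_1$, and put $d=4+2\max\{1,\lceil\log_2(1/\theta)\rceil\}$. There exist an $L$-smooth, $1/(120\eta m)$-strongly convex function $f$ on $\R^d$ and a point $\tw^0\ne w^*$ for which method \eqref{eq:family}, with all $f_i=f$, satisfies
\begin{equation}\label{eq:growth}
\min\{\Delta(\tw^s),\Delta(w^s_m)\}\ge\frac1{12}\,(c_1\theta^2\eta Lm)^{s-1}\,\Delta(\tw^0)\qquad(s\ge1).
\end{equation}
Moreover, $\Delta(w^s_0)\le4\Delta(\tw^{s-1})$ for all $s\ge1$.
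\end{theorem}

\begin{theorem}\label{thm:gd}
There is an absolute constant $C_2$ such that the following holds for SAAG-IV whenever $\kappa=L/\mu\ge2C_2$. For every $m\ge2$ and $0<\eta\le2/L$, there exist a problem with identical $L$-smooth, $\mu$-strongly convex components in dimension at most six, and a point $\tw^0\neq w^*$, with
\[
\Delta(\tw^s)\ge\frac1{12}\Big(1-\frac{C_2}{\kappa}\Big)^s\Delta(\tw^0)\qquad(s\ge1).
\]
For $\eta>2/L$, there is such a problem on which $\Delta(\tw^s)$ is unbounded.
\end{theorem}

\begin{theorem}\label{thm:upper}
There are absolute constants $c,C>0$ such that method \eqref{eq:family} has the following properties on every problem of Section~\ref{sec:problem}. Put $\Lambda=1+c\min\{1,\mu T\}$.
\begin{enumerate}
\item[(a)] If $\eta L(1+\theta^2m)\le c$, then for all $S\ge1$,
\begin{equation}\label{eq:master}
\sum_{s=1}^S\Lambda^{s-1}\Big[\E\Delta(\tw^s)-C\eta(1-a)^2R\Big]\le C\Big[\frac{\|\tw^0-w^*\|^2}{T}+\Delta(\tw^0)\Big].
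\end{equation}
\item[(b)] If $\eta L\le c$ and $R=0$, then $\E[\|w^{s+1}_0-w^*\|^2+T\Delta(\tw^s)]$ grows by a factor of at most $C(1+\theta^2\eta Lm)$ per epoch.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:three}
There are absolute constants $c,C>0$ such that, on every problem of Section~\ref{sec:problem}, SAAG-III with $\eta\le c/L$ satisfies
\[
\sum_{s=1}^S\Lambda^{s-1}\Big[\E\Delta(\tw^s)-C\eta R\Big]\le C\Big[\frac{\|\tw^0-w^*\|^2}{T}+\Delta(\tw^0)\Big]\qquad(S\ge1),
\]
where $\Lambda=1+c\min\{1,\mu T\}$.
\end{theorem}

The proofs are in Appendix~\ref{app}. The idea behind Theorem~\ref{thm:div} is that averaging controls the value of a convex function but gives much weaker control of its gradient. In the example, each epoch follows a parabolic arc, so its mean lies away from all the iterates. We can then make the gradient at the mean larger than the gradients along the arc by a factor of order $\sqrt{\eta Lm}$. The bias applies this large gradient at all $m$ steps of the next epoch, which produces a larger arc in another plane.

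\paragraph{The published bound.} Fix any $\beta>17$, take $\eta=1/(\beta L)$, and let $m$ be large. Theorem~\ref{thm:div} applies to SAAG-IV with $d=6$. Its last assertion verifies the additional Assumption~3 of \cite{saags}, with constant $4$. The error tends to infinity on one fixed function, so \eqref{eq:claim} fails even if $V$ may depend on the problem. One step at which the proof in \cite{saags} breaks is its treatment of the bias, where an upper bound from Young's inequality is substituted into a subtracted term.

\paragraph{The stability threshold.} Call a step size stable if $\E\Delta(\tw^s)$ stays bounded on every strongly convex problem. By \eqref{eq:master}, it is stable if $\eta L(1+\theta^2m)\le c$. If $\theta>0$ and $\eta L(1+\theta^2m)>C_1+2$, then Theorem~\ref{thm:div} or Lemma~\ref{lem:scalar}(c) shows that it is unstable. The threshold is therefore
\[
\Theta\Big(\frac{1}{L(1+\theta^2m)}\Big).
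\]
In particular, steps of order $1/L$ are available exactly when $\theta=O(m^{-1/2})$.

\paragraph{Complexity.} By Jensen's inequality, Theorems~\ref{thm:upper}(a) and \ref{thm:three} bound the error at the $\Lambda^{s-1}$-weighted mean of the points $\tw^s$. Up to a residual $O(\eta R)$, this error decays linearly if $\mu>0$ and as $O(1/S)$ if $\mu=0$. Now let $R=0$, $\kappa\ge2C_2$ and $\varepsilon\le1/\kappa$. An epoch costs $\Theta(n)$ component gradients. Keeping only the term $s=S$, and using Theorem~\ref{thm:gd}, gives the following worst-case costs of reaching $\E\Delta(\tw^S)\le\varepsilon\Delta(\tw^0)$.
\begin{center}
\begin{tabular}{lll}
\hline
Method & Step size & Component gradients\\
\hline
SAAG-IV & best constant, of order $1/(mL)$ & $\Theta(n\kappa\log(1/\varepsilon))$\\
SAAG-III & $c/L$ & $O((n+b\kappa)\log(1/\varepsilon))$\\
\hline
\end{tabular}
\end{center}
The constants in our proofs are very large and have not been optimized. The theorems identify worst-case orders of growth, and do not dispute the measurements reported in \cite{saags}.

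\section{Effect of Line Search and Regularizer}\label{sec:effects}

\subsection{Effect of Line Search}

The implementation in \cite{saags} backtracks on the sampled mini-batch. The Armijo test accepts a trial step $\eta$ if
\[
\phi_j(w-\eta v)\le\phi_j(w)-\alpha\eta\ip{\nabla\phi_j(w)}{v},
\]
where $0<\alpha\le1/2$. The next result also holds with $\|v\|^2$ in place of the inner product.

\begin{proposition}\label{prop:ls}
Let $4C_1/m\le\eta L\le1$ and $S\ge1$. There is a problem on $\R^8$ with convex $L$-smooth components on which SAAG-IV accepts the trial step $\eta$ at every iteration of the first $S$ epochs, for every sequence of samples. On this problem \eqref{eq:growth} holds for $s\le S$, and $\Delta(\tw^S)\ge c\,m\eta R$.
\end{proposition}

The error can therefore grow by an arbitrary factor while every step decreases the sampled loss. The level it reaches exceeds the residual $V=O(\eta R)$ derived in \cite{saags} by a factor of order $m$.

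\subsection{Effect of a Non-smooth Regularizer}

For the objective $f+g$, proximal SAAG-IV sets $w^s_{k+1}=\mathrm{prox}_{\eta g}(w^s_k-\eta v^s_k)$. It has a further obstruction, because the bias rescales $f$ but not $g$. Take $f_i(w)=(w-1)^2/2$ and $g(w)=|w|/2$, so that the minimizer is $1/2$. Start at $w^\circ=1-1/(2+2\theta)\ge2/3$. Then $v^s_k=-1/2$, and the proximal step returns $w^\circ$ for every $\eta$. The error stays at $(w^\circ-1/2)^2/2\ge1/72$. Hence proximal SAAG-IV has no convergence bound whose residual vanishes with $\eta$.

\section{Conclusion}

With an averaged snap point, a bias $\theta$ reduces the largest stable step size by a factor of order $1+\theta^2m$. For SAAG-IV this removes the entire worst-case advantage over GD, so no better analysis at constant step size can recover it. SAAG-III has a comparable bias, but keeps steps of order $1/L$. We have not determined the best rate of SAAG-IV under arbitrary varying step sizes.

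\appendix
\section{Proofs}\label{app}

We use the assumptions of Section~\ref{sec:problem} and translate coordinates so that $w^*=0$. For a random vector $X$, write $|X|=(\E\|X\|^2)^{1/2}$. We give the lemmas first and then prove the theorems in order.

\begin{lemma}[Standard bounds]\label{lem:std}
For every $w$,
\begin{gather}
\|\nabla f(w)\|^2\le\gamma\sum_j\|\nabla\phi_j(w)-\nabla\phi_j(0)\|^2\le2L\Delta(w),\label{eq:s1}\\
\ip{\nabla f(w)}{w}\ge\Delta(w)+\tfrac\mu2\|w\|^2,\qquad\Delta(w)\ge\tfrac\mu2\|w\|^2.\label{eq:s2}
\end{gather}
If $\eta L\le1$, then both \eqref{eq:family} and \eqref{eq:three} satisfy
\begin{equation}\label{eq:s3}
T\Delta(\tw^s)\le\eta\sum_{k=0}^{m-1}\Delta(w^s_k)+\eta^2\sum_{k=0}^{m-1}\big(\|\nabla f(w^s_k)\|^2+\|v^s_k\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:s1}, use Jensen's inequality and average over $j$ the bound $\|\nabla\phi_j(w)-\nabla\phi_j(0)\|^2\le2L[\phi_j(w)-\phi_j(0)-\ip{\nabla\phi_j(0)}{w}]$ \cite[Theorem 2.1.5]{nesterov}. Strong convexity gives \eqref{eq:s2}. Smoothness gives $\Delta(w-\eta v)\le\Delta(w)+\eta(\|\nabla f(w)\|^2+\|v\|^2)$. Summing this over an epoch and using convexity gives \eqref{eq:s3}.
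\end{proof}

\begin{lemma}[Changing the gradients of a quadratic]\label{lem:ext}
Let $A$ be symmetric with $\lambda I\preceq A\preceq2\lambda I$ and $0<\lambda\le L/162$. Let $X\subset\R^d$ be nonempty, and let vectors $E_x$, $x\in X$, satisfy
\begin{equation}\label{eq:ext}
\ip{E_x}{x'-x}\le\frac\lambda8\|x'-x\|^2,\qquad\|E_x\|^2\le\frac{\lambda L}{72}\|x'-x\|^2
\end{equation}
for all distinct $x,x'\in X$. Then some $L$-smooth, $\lambda/2$-strongly convex $f$ has $f(x)=\frac12\ip{x}{Ax}$ and $\nabla f(x)=Ax+E_x$ for all $x\in X$.
\end{lemma}

\begin{proof}
Put $B=A-\frac\lambda2I$, $h_x=\frac12\ip{x}{Bx}$ and $p_x=Bx+E_x$. For $u=x'-x\neq0$,
\[
h_{x'}-h_x-\ip{p_x}{u}=\tfrac12\ip{u}{Bu}-\ip{E_x}{u}\ge\tfrac\lambda8\|u\|^2
\ge\tfrac3L\big(\|Bu\|^2+\|E_x\|^2+\|E_{x'}\|^2\big)\ge\tfrac1L\|p_{x'}-p_x\|^2 .
\]
This is the interpolation inequality for $L/2$-smooth convex functions \cite{thg,azagra}. We include the extension argument. Let
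\[
\psi(w)=\sup_{x\in X}\big\{h_x+\ip{p_x}{w-x}+\|p_x\|^2/L\big\}.
\]
By the preceding inequality, at $w=x'-2p_{x'}/L$ the supremum is attained by $x=x'$ and equals $h_{x'}-\|p_{x'}\|^2/L$. So $\psi$ is proper, closed and convex, with subgradient $p_{x'}$ at that point. Its Moreau envelope $\hat f(w)=\min_u\{\psi(u)+\frac L4\|u-w\|^2\}$ is convex and $L/2$-smooth. For $w=x'$ the minimizer is $x'-2p_{x'}/L$, so $\hat f(x')=h_{x'}$ and $\nabla\hat f(x')=p_{x'}$. Take $f=\hat f+\frac\lambda4\|\cdot\|^2$.
\end{proof}

\begin{lemma}[An arc avoids its mean]\label{lem:arc}
Let $z=1-1/(60m)$. For $0\le k\le m$, define $\Gamma_k\in[0,1]^2$ by
\[
\Gamma_{k,j}=\frac{1-z^{jk}}{1-z^{jm}}\quad(j=1,2),\qquad\text{and put}\quad\bar\Gamma=\gamma\sum_{k=1}^m\Gamma_k .
\]
Then $\bar\Gamma_1,\bar\Gamma_2\ge\frac12$, $\bar\Gamma_1\le0.76$, and $\|\Gamma_k-\bar\Gamma\|\ge10^{-4}$ for all $k$.
\end{lemma}

\begin{proof}
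Concavity in $k$ gives $\Gamma_{k,j}\ge k/m$, hence $\bar\Gamma_j\ge\frac12$. Put $h=1-z^m\in[\frac1{61},\frac1{60}]$ and $t_k=\Gamma_{k,1}$. The increments $t_{k+1}-t_k=z^k(1-z)/h$ are at least $59/(60m)$. Therefore $1-\bar\Gamma_1\ge\frac{59}{60}\cdot\frac{m-1}{2m}\ge0.24$. For the same reason, the variance $\sigma^2$ of $t_1,\dots,t_m$ is at least $(\frac{59}{60})^2\frac{m^2-1}{12m^2}\ge\frac1{17}$.

We have $\Gamma_{k,2}=\pi(t_k)$, where $\pi(t)=(2t-ht^2)/(2-h)$ is $2$-Lipschitz on $[0,1]$. Consequently
\[
\frac1{2074}\le\frac{h\sigma^2}{2-h}=\pi(\bar\Gamma_1)-\bar\Gamma_2\le2|\bar\Gamma_1-t_k|+|\Gamma_{k,2}-\bar\Gamma_2|\le3\|\Gamma_k-\bar\Gamma\|.\qedhere
\]
\end{proof}

\begin{lemma}[One quadratic coordinate]\label{lem:scalar}
Let $\ell>0$, $0<\theta\le1$, $x_{k+1}=x_k-\eta\ell(x_k+\theta\tilde x)$ and $\tilde x^+=\gamma\sum_{k=1}^mx_k$.
\begin{enumerate}
\item[(a)] If $\ell T\le1/30$ and $0\le\tilde x\le2x_0$, then $x_0\ge x_1\ge\dots\ge x_m\ge(1-3\ell T)x_0$. In particular, $0\le\tilde x^+\le2x_m$.
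\item[(b)] If $\eta\ell\le1$, $\ell T\ge16$, $\theta\ge\frac12$ and $|x_0|\le2|\tilde x|$, then $|\tilde x^+|\ge(\theta-\frac3{\ell T})|\tilde x|$ and $|x_m|\le2|\tilde x^+|$.
\item[(c)] If $\eta\ell>2$, then iterating $(x_0,\tilde x)\mapsto(x_m,\tilde x^+)$ from $(1,1)$ makes the second entry unbounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As long as $0\le x_k\le x_0$, the decrement lies in $[0,3\eta\ell x_0]$. The claim follows by induction.

For the other parts, put $z=1-\eta\ell$, $q=z^m$ and $p=\gamma\sum_{k=1}^mz^k=z(1-q)/(\ell T)$. Solving the recursion gives
\[
x_m=qx_0-\theta(1-q)\tilde x,\qquad\tilde x^+=px_0-\theta(1-p)\tilde x .
\]

(b) Here $0\le q\le p\le1/(\ell T)\le\theta/8$. So $|\tilde x^+|\ge(\theta-3p)|\tilde x|$ and $|x_m|\le(\theta+2p)|\tilde x|\le2|\tilde x^+|$.

(c) Here $z<-1$, $|q|>1$ and $0<|p|<|q|$. The map has characteristic polynomial $Q(x)=(x-q)(x+\theta(1-p))+\theta p(1-q)$. Since $Q(q)=\theta z(1-q)^2/(\ell T)<0$, there is a real root on each side of $q$, and one of them has modulus above one. The sequence of second entries is a linear combination of powers of the two roots. It begins with $1$ and $p-\theta(1-p)$, and $Q(p-\theta(1-p))=(1+\theta)p(p-q)\ne0$. Hence both roots have nonzero coefficients.
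\end{proof}

The next two lemmas concern one epoch of SAAG-III with $\eta L\le1$. We omit the epoch index and mark quantities of the following epoch by a superscript $+$. Put $\theta=1-\gamma$. Let $\bar y$ be the mean of the table before step $k$, let $j$ be the sampled index, and set
\[
g_k=\nabla\phi_j(w_k),\qquad G_k=\nabla f(w_k),\qquad\xi_k=\bar y-y_j,\qquad Y_k=T\bar y .
\]
Conditionally on the past, $g_k$ has mean $G_k$ and $\xi_k$ has mean zero. From \eqref{eq:three},
\[
\eta v_k=\eta g_k+\gamma\theta Y_k+\eta\gamma\xi_k,\qquad Y_{k+1}=\theta Y_k+\eta g_k+\eta\xi_k,
\]
and therefore
\begin{equation}\label{eq:sum}
w_{k+1}+Y_{k+1}=w_k+\theta^2Y_k+\eta\theta\xi_k .
\end{equation}
Note that $w_0^+=\tw$ and $Y_0^+=Y_m$. Define
\begin{gather*}
\Delta_k=\E\Delta(w_k),\qquad\mathcal D=\gamma\sum_{k=0}^{m-1}\Delta_k,\qquad N=\eta^2\sum_{k=0}^{m-1}\big(|G_k|^2+|v_k|^2+|\xi_k|^2\big),\\
Z=\gamma\sum_{k=1}^{m-1}|Y_k|^2,\qquad\mathcal Y=|Y_0|^2+Z+|Y_m|^2 .
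\end{gather*}
By \eqref{eq:s3}, $T\Delta_0^+\le T\mathcal D+N$.

\begin{lemma}[Function value across a restart]\label{lem:energy}
The quantity $\mathcal P=2T\Delta_0+\frac35|Y_0|^2$ satisfies $\mathcal P^+\le\mathcal P-\frac1{10}\mathcal Y+20N$.
\end{lemma}

\begin{proof}
Let $e_0=w_0$ and $e_{k+1}=\theta^2e_k+(1-\theta^2)w_k$. Put $r_k=w_k-e_k$ and $q_k=r_k+Y_k$. Then $r_0=0$ and $r_{k+1}=\theta^2r_k-\eta v_k$. By \eqref{eq:sum}, $q_{k+1}=\theta^2q_k+\eta\theta\xi_k$, so $|q_k|^2\le\exp(-4k\gamma)|Y_0|^2+N$. In particular,
\begin{equation}\label{eq:q}
Q:=\gamma\sum_{k=1}^{m-1}|q_k|^2\le\tfrac14|Y_0|^2+N,\qquad|q_m|^2\le\exp(-4)|Y_0|^2+N .
\end{equation}

Put $u_k=\E\ip{G_k}{r_k}$. The conditional mean of $\eta v_k$ is $\eta G_k+\gamma\theta(q_k-r_k)$. Expand $|r_{k+1}|^2$, divide by $\theta^2\ge\frac14$, and use $\theta^2+2\gamma\theta\le1$. This gives
\begin{equation}\label{eq:u}
2\eta u_k\le|r_k|^2-\theta^{-2}|r_{k+1}|^2+2\gamma|r_k||q_k|+4\eta^2|v_k|^2 .
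\end{equation}
Convexity gives $\Delta_k\le\E\Delta(e_k)+u_k$, and then $\E\Delta(e_{k+1})\le\E\Delta(e_k)+(1-\theta^2)u_k$. Hence $\Delta_k\le\Delta_0+u_k+(1-\theta^2)\sum_{i<k}u_i$. Summing over $k$,
\[
m(\mathcal D-\Delta_0)\le\sum_{k=0}^{m-1}\omega_ku_k,\qquad\omega_k=1+(1-\theta^2)(m-1-k)\in[1,3].
\]
Insert \eqref{eq:u}. For $1\le k<m$, the coefficient of $|r_k|^2$ is
\[
\omega_k-\theta^{-2}\omega_{k-1}=-(\theta^{-2}-1)(\omega_k+1)\le-2\gamma(\omega_k+1).
\]
Since $|r_k||q_k|\le|r_k|^2+\frac14|q_k|^2$, we obtain
\[
2T(\mathcal D-\Delta_0)+|r_m|^2+2\gamma\sum_{k=1}^{m-1}|r_k|^2\le\tfrac32Q+12N .
\]
From $Y_k=q_k-r_k$ we have $|r_m|^2\ge\frac45|Y_m|^2-4|q_m|^2$. Also, $2\gamma\sum_{k=1}^{m-1}|r_k|^2$ is at least $\max\{0,Z-2Q\}\ge\frac1{10}(Z-2Q)$. Now \eqref{eq:q} and $\frac{1.7}4+4\exp(-4)<\frac12$ yield
\[
2T\mathcal D+\tfrac45|Y_m|^2+\tfrac1{10}Z\le2T\Delta_0+\tfrac12|Y_0|^2+18N .
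\]
The lemma follows from $T\Delta_0^+\le T\mathcal D+N$.
\end{proof}

\begin{lemma}[Distance across a restart]\label{lem:dist}
Put $\Psi_k=\E\ip{w_k}{Y_k}+\frac12|Y_k|^2$. There is $a_2\in[\frac12,2]$, depending only on $m$, such that $U=|w_0|^2-a_2\Psi_0$ satisfies
\[
U^+\le U-\tfrac16T\mathcal D+C_3(\mathcal Y+N)
\]
for an absolute constant $C_3$.
\end{lemma}

\begin{proof}
Write $\mathcal E=\mathcal Y+N$. By \eqref{eq:s2} and \eqref{eq:sum},
\begin{align*}
|w_{k+1}|^2&\le|w_k|^2-2\eta\Delta_k-2\gamma\theta\,\E\ip{w_k}{Y_k}+\eta^2|v_k|^2,\\
|w_{k+1}+Y_{k+1}|^2&\ge|w_k|^2+2\theta^2\,\E\ip{w_k}{Y_k}+\theta^4|Y_k|^2 .
\end{align*}
Subtract the first from the second. Since $\theta^2+\gamma\theta=\theta$ and $\theta-\theta^4\le3\gamma$,
\[
\Psi_{k+1}\ge\theta\Psi_k+\eta\Delta_k-\tfrac32\gamma|Y_k|^2-\tfrac12\eta^2|v_k|^2 .
\]
As $\theta^{m-1}\ge\frac13$, it follows that
\begin{equation}\label{eq:psi}
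\Psi_k\ge\theta^k\Psi_0-2\mathcal E\quad(k\le m),\qquad\Psi_m\ge\theta^m\Psi_0+\tfrac13T\mathcal D-2\mathcal E .
\end{equation}
The first inequality of the proof also gives $|w_{k+1}|^2\le|w_k|^2-2\gamma\theta\Psi_k+\gamma|Y_k|^2+\eta^2|v_k|^2$. With \eqref{eq:psi}, this yields $|w_k|^2\le|w_0|^2-2\theta(1-\theta^k)\Psi_0+5\mathcal E$. By Jensen's inequality,
\begin{equation}\label{eq:wplus}
|w_0^+|^2\le|w_0|^2-a_1\Psi_0+5\mathcal E,\qquad a_1=2\theta\gamma\sum_{k=1}^m(1-\theta^k).
\end{equation}

Summing \eqref{eq:sum} gives
\[
w_m-w_k=Y_k-Y_m-(1-\theta^2)\sum_{i=k}^{m-1}Y_i+\eta\theta\sum_{i=k}^{m-1}\xi_i .
\]
The $\xi_i$ are martingale differences, so $|w_m-w_k|^2\le4(|Y_k|^2+|Y_m|^2+4Z+N)$ for $k\ge1$. Averaging gives $|\tw-w_m|^2\le C\mathcal E$. Therefore
\[
\Psi_0^+=\Psi_m+\E\ip{\tw-w_m}{Y_m}\ge\theta^m\Psi_0+\tfrac13T\mathcal D-C\mathcal E .
\]
Take $a_2=a_1/(1-\theta^m)$. It lies in $[\frac12,2]$ because $k/m\le(1-\theta^k)/(1-\theta^m)\le1$. Subtract $a_2$ times the last display from \eqref{eq:wplus}, and use $a_1+a_2\theta^m=a_2$.
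\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:div}} (Exponential divergence)
\begin{proof}
With identical components, $v^s_k=\nabla f(w^s_k)+\theta\nabla f(\tw^{s-1})$ for every $a$. We define a trajectory first, and then find a function that generates it. Set
\[
\delta=10^{-6},\qquad c_1=\frac{\delta^2}{34560},\qquad C_1=\frac{1}{c_1}\Big(\frac{7680}{\delta^2}\Big)^2,\qquad\rho=(c_1\theta^2LT)^{1/2},\qquad D_s=\rho^{s-1},
\]
and $P=d/2\ge3$. We have $\rho\ge7680/\delta^2$ and $\theta2^{P-2}\ge1$, so
\begin{equation}\label{eq:P}
\theta\rho^{P-2}\ge3840/\delta^2 .
\end{equation}

\emph{Step 1: the trajectory.} Put $\lambda=1/(60T)$, so that $z=1-\eta\lambda$ is as in Lemma~\ref{lem:arc}. Let $\lambda_1=\lambda$ and $\lambda_2=(1+z)\lambda$. Then $1-\eta\lambda_j=z^j$ and $\lambda_jT\le1/30$. Put $\tau_j=\lambda_j/(1-z^{jm})$. Since $1-z^{jm}\ge\lambda_jT/2$, we have $0<\tau_j\le2/T$.

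Divide $\R^d$ into $P$ blocks of two coordinates, numbered modulo $P$. Let $A$ act as $\mathrm{diag}(\lambda_1,\lambda_2)$ on each block. Let $\tw^0=w^1_0$ equal $(1,1)$ in block $1$ and zero elsewhere. Let $E_0=0$. For $s\ge1$, let $E_s$ equal $-\theta^{-1}D_{s+1}(\tau_1,\tau_2)$ in block $s+1$ and zero elsewhere. Define
\begin{equation}\label{eq:traj}
w^s_{k+1}=w^s_k-\eta\big[Aw^s_k+\theta(A\tw^{s-1}+E_{s-1})\big],\qquad w^{s+1}_0=w^s_m,
\end{equation}
with $\tw^s$ the mean of epoch $s$. By the \emph{points of epoch $s$} we mean $w^s_0,\dots,w^s_m$ and $\tw^s$.

Consider coordinate $j$ of some block during epoch $s$. Write $x_k$ for its values and $\tilde x$ for its value at $\tw^{s-1}$. By linearity,
\[
x_k=x_k'+D\,\Gamma_{k,j}.
\]
Here $x'_k$ follows the recursion of Lemma~\ref{lem:scalar} with $\ell=\lambda_j$ and $x_0'=x_0$. The amplitude $D$ equals $D_s$ in block $s$ when $s\ge2$, and is zero otherwise. If $0\le\tilde x\le2x_0$, Lemma~\ref{lem:scalar}(a) gives
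\begin{equation}\label{eq:sandwich}
0.9x_0+D\,\Gamma_{k,j}\le x_k\le x_0+D\,\Gamma_{k,j}.
\end{equation}
Then $0\le x_k\le x_m/0.9$ for all $k$, so the condition $0\le\tilde x\le2x_0$ holds again in the next epoch. It holds initially, and hence always.

Thus all coordinates of all points are nonnegative. Through epoch $s$, each coordinate of block $i$ is at most the sum of the $D_t$ with $1\le t\le s$ and $t\equiv i\pmod P$. This has the following consequences.
\begin{enumerate}
\item[(i)] Through epoch $s$, all coordinates are at most $2D_s$.
\item[(ii)] For $s\ge2$, the coordinates of block $s$ are at most $2\rho^{-P}D_s\le0.01D_s$ through epoch $s-1$.
\item[(iii)] For $s\ge2$, they are at least $D_s$ at $w^s_m$, and at least $0.9D_s$ at all points of epoch $s+1$.
\end{enumerate}
Finally, $x_{k+1}-z^jx_k$ is constant within an epoch, which gives the exact formula
\begin{equation}\label{eq:exact}
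x_k=x_0+(x_m-x_0)\Gamma_{k,j}.
\end{equation}

\emph{Step 2: the snap points are isolated.} We claim that, for $s\ge1$, the point $\tw^s$ has distance at least $\delta D_s$ from the origin, from every iterate, and from every $\tw^t$ with $t\ne s$.

First consider the iterates of epoch $s$. Both coordinates of block $s$ have $|x_m-x_0|\ge D_s/61$. For $s\ge2$ this follows from (ii) and (iii). For $s=1$ it follows from $x_0-x_m=(1+\theta)(1-z^{jm})$. By \eqref{eq:exact} and Lemma~\ref{lem:arc}, the distance is at least $10^{-4}D_s/61\ge\delta D_s$.

Next consider the points of an epoch $t\ge s+2$. By (iii), their coordinates in block $t-1$ are at least $0.9D_{t-1}\ge9D_s$. By (i), the distance is at least $7D_s$.

It remains to treat the origin, the earlier epochs and epoch $s+1$. We use the first coordinate of block $s$. For $s\ge2$, its value at $\tw^s$ lies in $[0.5D_s,0.77D_s]$, by \eqref{eq:sandwich}, (ii) and Lemma~\ref{lem:arc}. It is at most $0.01D_s$ at the origin and in earlier epochs, and at least $0.9D_s$ in epoch $s+1$. For $s=1$, its value at $\tw^1$ is at least $0.9$. By \eqref{eq:exact}, this exceeds its value at $w^1_m$ by at least $0.24/61$. By Lemma~\ref{lem:scalar}(a), it does not increase during epoch $2$. This proves the claim.

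\emph{Step 3: the function.} Let $X$ consist of the origin and the points of all epochs. Assign $E_s$ to $\tw^s$ for $s\ge1$, and zero to every other point of $X$. By Step 2 this is well defined. Condition \eqref{eq:ext} is trivial where the assigned vector is zero.

Let $x=\tw^s$ and $x'\in X\setminus\{x\}$. All entries of $E_s$ are nonpositive, and all entries of $x'$ are nonnegative. Using (ii) for block $s+1$, and then \eqref{eq:P},
\[
\ip{E_s}{x'-x}\le-\ip{E_s}{x}\le\frac{4D_{s+1}}{\theta T}\cdot2\rho^{-P}D_{s+1}=\frac{480\lambda D_s^2}{\theta\rho^{P-2}}\le\frac\lambda8\delta^2D_s^2 .
\]
Also,
\[
\|E_s\|^2\le\frac{8\rho^2D_s^2}{\theta^2T^2}=480c_1\lambda LD_s^2=\frac{\lambda L}{72}\delta^2D_s^2 .
\]
By Step 2, condition \eqref{eq:ext} holds. Moreover $\lambda\le L/162$, since $LT\ge C_1$. Let $f$ be given by Lemma~\ref{lem:ext}. It is $1/(120T)$-strongly convex and has minimum $f(0)=0$. By induction, method \eqref{eq:family} on $f$ produces exactly \eqref{eq:traj}.

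The first coordinate of block $s$ is at least $D_s/2$ at both $\tw^s$ and $w^s_m$. So $f$ is at least $\lambda D_s^2/8$ at both points, whereas $f(\tw^0)\le3\lambda/2$. This proves \eqref{eq:growth}. By \eqref{eq:exact} and $\bar\Gamma_j\ge\frac12$, each coordinate of $\tw^s$ is at least half the corresponding coordinate of $w^s_m$. Hence $f(w^{s+1}_0)\le4f(\tw^s)$ for $s\ge1$. The case $s=0$ is trivial.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:gd}} (SAAG-IV at any constant step size)
\begin{proof}
Here $\theta=1-1/m\ge\frac12$. Take $C_2=120C_1$. In the one-dimensional examples, start from $\tw^0=1$. If $\eta>2/L$, apply Lemma~\ref{lem:scalar}(c) to $f(w)=Lw^2/2$. If $\eta\le2/L$, one of the following cases occurs.

\emph{Case 1: $LT\le4C_1$.} Take $f(w)=\mu w^2/2$. Then $\mu T\le4C_1/\kappa\le1/30$, and Lemma~\ref{lem:scalar}(a) gives $\tw^s\ge w^s_m\ge(1-12C_1/\kappa)^s$.

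\emph{Case 2: $LT>4C_1$ and $\mu T\le1/120$.} Theorem~\ref{thm:div} applies with $d=6$, and its function is $\mu$-strongly convex.

\emph{Case 3: $\mu T>1/120$.} Take $f(w)=\ell w^2/2$ with $\ell=\min\{L,1/\eta\}\ge L/2\ge\mu$. Then $m\ge\ell T\ge\kappa/240\ge16$. Lemma~\ref{lem:scalar}(b) gives $|\tw^s|\ge(1-4/(\ell T))^s\ge(1-960/\kappa)^s$.

In Cases 1 and 3, square the bound and use $(1-x)^2\ge1-2x$.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:upper}} (Matching upper bounds)
\begin{proof}
Number the iterates consecutively by $t=(s-1)m+k$. Let $I_s=\{(s-1)m,\dots,sm-1\}$ for $s\ge1$, and $I_0=\emptyset$. For $t\in I_s$, put $\hat w_t=\tw^{s-1}$. Write $\Delta_t=\E\Delta(w_t)$ and $\hat\Delta_t=\E\Delta(\hat w_t)$, and set
\[
\chi=\eta L(1+\theta^2m),\qquad R_a=(1-a)^2R,\qquad N_t=\eta T\theta^2|\nabla f(\hat w_t)|^2+\eta^2|v_t|^2 .
\]
Decompose
\[
v_t=[\nabla\phi_j(w_t)-\nabla\phi_j(0)]-a[\nabla\phi_j(\hat w_t)-\nabla\phi_j(0)]+(1-a)\nabla\phi_j(0)+(a+\theta)\nabla f(\hat w_t).
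\]
By \eqref{eq:s1},
\begin{equation}\label{eq:noise}
|v_t|^2\le8L\Delta_t+40L\hat\Delta_t+4R_a,\qquad N_t\le40\eta\big[\chi(\Delta_t+\hat\Delta_t)+\eta R_a\big].
\end{equation}
We shall also use, for any vectors $G$ and $u$,
\begin{equation}\label{eq:young}
2\eta\theta\|G\|\|u\|\le\gamma\|u\|^2+\eta T\theta^2\|G\|^2 .
\end{equation}

(a) Let $e_0=w_0$, $e_{t+1}=(1-\gamma)e_t+\gamma w_t$, $r_t=w_t-e_t$ and $\Delta^e_t=\E\Delta(e_t)$. Then $r_{t+1}=(1-\gamma)r_t-\eta v_t$. We have
\begin{align*}
|w_{t+1}|^2&\le(1-\eta\mu)|w_t|^2-2\eta\Delta_t+\gamma|w_t-\hat w_t|^2+N_t,\\
|r_{t+1}|^2&\le(1-\gamma)|r_t|^2-2\eta(1-\gamma)(\Delta_t-\Delta^e_t)+N_t,\\
T\Delta^e_{t+1}&\le T\Delta^e_t+\eta(\Delta_t-\Delta^e_t).
\end{align*}
The first follows by expanding the square and using \eqref{eq:s2}, $\ip{\nabla f(\hat w_t)}{\hat w_t}\ge0$ and \eqref{eq:young}. The second uses $\ip{\nabla f(w_t)}{r_t}\ge\Delta(w_t)-\Delta(e_t)$ and \eqref{eq:young}. The third is convexity.

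Put $V_t=|w_t|^2+144|r_t|^2+(1+288(1-\gamma))T\Delta^e_t$. Adding the three inequalities with these weights gives
\[
V_{t+1}\le V_t-\eta\mu|w_t|^2-144\gamma|r_t|^2-\eta\Delta_t^e-\eta\Delta_t+\gamma|w_t-\hat w_t|^2+145N_t .
\]
Take $c\le1/289$. Since $1-\Lambda^{-1/m}\le c\min\{\gamma,\eta\mu\}$,
\begin{equation}\label{eq:V}
V_{t+1}\le\Lambda^{-1/m}V_t-\eta\Delta_t+\gamma\big(|w_t-\hat w_t|^2-72|r_t|^2\big)+145N_t .
\end{equation}

For $t'\le t$, we have $w_t-w_{t'}=r_t-r_{t'}+\gamma\sum_{i=t'}^{t-1}r_i$. Average this over the iterates that form $\hat w_t$; in the first epoch, use $t'=0$ and $r_0=0$. For $t\in I_s$ this gives
\[
\|w_t-\hat w_t\|\le\|r_t\|+2\gamma\sum_{i\in I_{s-1}\cup I_s}\|r_i\| .
\]
By Cauchy--Schwarz, $\sum_{t\in I_s}|w_t-\hat w_t|^2\le18\sum_{t\in I_{s-1}\cup I_s}|r_t|^2$. The weights $\omega_t=\Lambda^{(t+1)/m}$ vary by a factor of at most $\Lambda^2\le2$ over two consecutive epochs. Hence
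\[
\sum_{t<Sm}\omega_t|w_t-\hat w_t|^2\le72\sum_{t<Sm}\omega_t|r_t|^2 .
\]
Multiplying \eqref{eq:V} by $\omega_t$ and summing now gives $\eta\sum_{t<Sm}\omega_t\Delta_t\le V_0+145\sum_{t<Sm}\omega_tN_t$. Define
\begin{gather*}
\Sigma=\sum_{s=1}^S\Lambda^{s-1}\gamma\sum_{t\in I_s}\Delta_t,\qquad\tilde\Sigma=\sum_{s=1}^S\Lambda^{s-1}\E\Delta(\tw^s),\\
J=\chi\big(\Sigma+\tilde\Sigma+\Delta(\tw^0)\big)+\eta R_a\sum_{s=1}^S\Lambda^{s-1}.
\end{gather*}
By \eqref{eq:noise}, the summed inequality implies $\Sigma\le V_0/T+CJ$. By \eqref{eq:s1}, \eqref{eq:s3} and \eqref{eq:noise}, $\tilde\Sigma\le\Sigma+CJ$. So $\Sigma+\tilde\Sigma\le2V_0/T+CJ$. When $\chi$ is below a small absolute constant, the term $C\chi(\Sigma+\tilde\Sigma)$ is absorbed on the left. Since $V_0\le\|\tw^0\|^2+289T\Delta(\tw^0)$, this proves \eqref{eq:master}.

(b) Using \eqref{eq:young} with $u=w_t$ gives $|w_{t+1}|^2\le(1+\gamma)|w_t|^2-2\eta\Delta_t+N_t$. For $\eta L\le1/40$ and $R=0$, the bound on $|v_t|^2$ in \eqref{eq:noise} gives $N_t\le\eta\Delta_t+\eta(1+2\theta^2LT)\hat\Delta_t$. Since $(1+\gamma)^m\le3$, iterating over one epoch yields
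\[
|w^s_m|^2+\eta\sum_{t\in I_s}\Delta_t\le3|w^s_0|^2+3(1+2\theta^2LT)\,T\,\E\Delta(\tw^{s-1}).
\]
Finally, \eqref{eq:s3} and \eqref{eq:noise} give $T\E\Delta(\tw^s)\le2\eta\sum_{t\in I_s}\Delta_t+T\E\Delta(\tw^{s-1})$. These two bounds prove (b).
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:three}} (Convergence of SAAG-III)
\begin{proof}
We use the notation of Lemmas~\ref{lem:energy} and \ref{lem:dist}. Let $H_k=\gamma\sum_j|y_j|^2$, evaluated before step $k$. Then $H_{k+1}=\theta H_k+\gamma|g_k|^2$, and \eqref{eq:s1} gives $|g_k|^2\le4L\Delta_k+2R$. So $H_k\le\theta^kH_0+4L\mathcal D+2R$. Also $|G_k|^2\le|g_k|^2$, $|\xi_k|^2\le H_k$ and $|v_k|^2\le2|g_k|^2+2H_k$. Therefore
\begin{equation}\label{eq:H}
H_0^+\le\tfrac12H_0+4L\mathcal D+2R,\qquad N\le3\eta T(H_0+8L\mathcal D+4R).
\end{equation}

Put $K=10(C_3+1)$. The two lemmas, together with $\mathcal Y\ge|Y_0^+|^2$ and $T\mathcal D\ge T\Delta_0^+-N$, give
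\[
U^++K\mathcal P^++\tfrac1{12}T\Delta_0^++|Y_0^+|^2\le U+K\mathcal P-\tfrac1{12}T\mathcal D+C_4N
\]
for an absolute constant $C_4$. Define $\Phi=U+K\mathcal P+(6C_4+1)\eta TH_0$. By \eqref{eq:H},
\begin{equation}\label{eq:Phi}
\Phi^++\tfrac1{12}T\Delta_0^++|Y_0^+|^2+\eta TH_0^+\le\Phi-\big(\tfrac1{12}-C\eta L\big)T\mathcal D+C\eta TR .
\end{equation}
For $\eta L$ below a small absolute constant, the term containing $\mathcal D$ can be dropped.

Since $a_2\le2$, we have $-2|Y_0|^2\le U\le2|w_0|^2+|Y_0|^2$. The lower bound shows that $\Phi\ge0$. The upper bound and \eqref{eq:s2} show that
\[
\min\{1,\mu T\}\,\Phi^+\le C\big(T\Delta_0^++|Y_0^+|^2+\eta TH_0^+\big).
\]
Write $\Phi_s$ for the value of $\Phi$ in epoch $s$. For small enough $c$, \eqref{eq:Phi} thus implies
\[
\Lambda\Phi_{s+1}+\tfrac1{24}T\,\E\Delta(\tw^s)\le\Phi_s+C\eta TR .
\]
Multiply by $\Lambda^{s-1}$ and sum over $s\le S$. The table starts at zero, so $\Phi_1=\|\tw^0\|^2+2KT\Delta(\tw^0)$. This proves the theorem.
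\end{proof}

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:ls}} (Line search)
\begin{proof}
Take $f$ from Theorem~\ref{thm:div}. Through epoch $S$, all points of \eqref{eq:traj} have norm at most $2\sum_{t\le S}D_t\le3D_S$. So in these epochs $\nabla f(w^s_k)$ and the direction in \eqref{eq:traj} have norm at most $M=4D_S/T$.

Let $\zeta_j=(\cos\frac{2\pi j}m,\sin\frac{2\pi j}m)$ and $\sigma^2=8M^2$. Let every component in mini-batch $j$ equal
\[
\phi_j(w,u)=f(w)+\sigma\ip{\zeta_j}{u},\qquad u\in\R^2 .
\]
The objective is still $f(w)$, and $R=\sigma^2$. As long as trial steps are accepted, the $w$-part of the method follows \eqref{eq:traj}. The $u$-part of the direction is $\theta\sigma\zeta_j$. By smoothness, a trial step decreases $\phi_j$ by at least $\eta(\theta\sigma^2-\frac32M^2)$. Either form of the test requires a decrease of at most $\frac\eta2(M^2+\theta\sigma^2)$. Since $\theta\sigma^2\ge4M^2$, the step is accepted. By induction this holds throughout the first $S$ epochs. Finally, $\Delta(\tw^S)\ge\lambda D_S^2/8=TR/61440$.
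\end{proof}

\end{document}
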